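\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bj}{\mathbf j}
\newtheorem{Nt}{Notation}
\newtheorem{Pp}{Proposition}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Cr}{Corollary}

\begin{document}

\title{Log-normal continuous cascades at small intermittency:\\ exact range of the aggregation approximation and optimal estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-normal continuous cascades are usually handled through an approximation of Bacry, Kozhemyak and Muzy: when the intermittency coefficient $\lambda^2$ tends to zero, a fixed number of increments of the cascade become jointly log-normal. We determine how long a sample can be for this approximation to hold. For $N$ increments, the squared Hellinger distance to the log-normal model is of exact order $\min(1,N\lambda^2)$ for the multifractal random measure and $\min(1,N\lambda^8)$ for the multifractal random walk, uniformly in the integral scale. Beyond these thresholds, the sample is asymptotically singular with respect to every model with Gaussian log-variances, whatever their mean and covariance. We then turn to the estimation of a small $\lambda^2$ from the walk in the high frequency regime. The optimal mean square error is of order $\lambda^2/N+1/N^2$, uniformly down to $\lambda=0$. It is equivalent to $\lambda^2/N$, with constant one, when $\lambda\to0$ and $N\lambda^2\to\infty$.
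\end{abstract}

\section{Introduction}

Turbulent velocity fields, asset prices and network traffic have increments whose distribution changes shape with the scale. Multiplicative cascades \cite{Man74,Kah85} are the standard models of this behavior. Their simplest continuous versions are the log-normal Multifractal Random Measure (MRM) and the Multifractal Random Walk (MRW), a Brownian motion run with the MRM as its clock \cite{MDB00,BM03}. They depend on a variance $\sigma^2$, an integral scale $T$ and an intermittency coefficient $\lambda^2$. The law of the mass of one interval is known \cite{RZ,Ost}, but no tractable expression is available for the law of a sample of $N$ increments.

Applications therefore rely on the small intermittency theory of Bacry, Kozhemyak and Muzy \cite{BKM}. Its central result \cite[Th.~2]{BKM} is that the logarithms of the masses of finitely many fixed intervals, suitably normalized, converge in law to a Gaussian vector as $\lambda\to0$. Each fixed moment of the MRM or the MRW agrees to first order with that of a log-normal model \cite[Ths.~3--8]{BKM}. From this, these authors derive a high frequency estimator of $\lambda^2$ with asymptotic bias $o(\lambda^2)$ and variance $O(\ln N/N)$ \cite[Th.~10]{BKM}.

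The approximation has since been extended to rough and multivariate volatility \cite{WMB,ZBM1} and used to build tests \cite{ZBM2}. An approximate likelihood method is developed in \cite{LR}. To our knowledge, the approximation theorems all keep the number of increments fixed (see \cite[Prop.~4]{WMB} and \cite[Prop.~5]{ZBM2}). Conversely, the limit theory of estimators keeps $\lambda$ fixed \cite{Duv,LS}. In practice, $\lambda^2$ is small and $N$ is large at the same time.

We treat this joint regime. We prove that the law of the \emph{whole sample} is close to its log-normal approximation in total variation if and only if
\begin{equation}
N\lambda^2\ll1\quad\text{for the MRM},\qquad\qquad N\lambda^8\ll1\quad\text{for the MRW},
\end{equation}
and that no other choice of Gaussian log-variances extends these ranges. We also prove that $\lambda^2$ can be estimated from the MRW with a small relative error if and only if $N\lambda^2\gg1$. In that case the optimal mean square error is equivalent to $\lambda^2/N$ as $\lambda\to0$. Compared with \cite[Th.~10]{BKM}, the asymptotic bias and the logarithm disappear, a factor $\lambda^2$ is gained, and the constant is optimal. All results hold for $\lambda$ below a universal constant, which we have not computed.

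Several tools are borrowed. We use Gaussian integration by parts as in the Malliavin--Stein method \cite{NP}, and a finite dimensional form of the change of variables formula on Wiener space \cite{UZ}. Zhang and Xiao \cite[Lemma~2.2]{ZX} bound the Hellinger distance between two models with Gaussian log-volatility through the orthogonality of products of noise scores. Our Proposition~\ref{p:score} is the same device with random coefficients. The converse results rest on the inequality of Carbery and Wright \cite{CW}. The estimator combines a choice of scale in the spirit of Lepski \cite{Lep} with Whittle's weighting of frequencies \cite{Whi}.

Section~\ref{s:def} defines the models and lists the properties we need. Section~\ref{s:agg} is devoted to the aggregation approximation and Section~\ref{s:est} to estimation. Section~\ref{s:con} concludes, and the technical proofs are gathered in the Appendices.

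\section{Definitions and main properties}\label{s:def}

\subsection{The measure, the walk and their log-normal approximations}

By a change of time unit we take the sampling period equal to $1$, so that the observation scale is $N$. We always assume $T\ge1$, and we set
\[
\gamma=2\lambda,\qquad \rho(t)=\ln_+(T/|t|).
\]
Let $\HH$ be the completion of the compactly supported $L^2$ functions for the scalar product $\langle f,g\rangle=\iint f(s)g(t)\rho(s-t)\,ds\,dt$. The norms of $\HH$ and $\HH^{\otimes2}$ are denoted by $|\cdot|$. Let $h$ be the centered Gaussian process on $\HH$ with $\E[h(f)h(g)]=\langle f,g\rangle$. The renormalized magnitude of \cite{BKM} is $\Omega(t)=h(1_{[0,t]})$. The MRM is
\[
M(dt)=\lim_{n\to\infty}e^{\gamma h_n(t)-\gamma^2\E[h_n(t)^2]/2}\,dt .
\]
For $\gamma<1$ the limit holds in $L^2$ and does not depend on the regularization $h_n$ \cite{RV,Sha}. We take for $h_n(t)$ the mean of $h$ over the dyadic interval of length $2^{-n}$ containing $t$. The MRW is $X(t)=\sigma B(M[0,t])$, where $B$ is an independent Brownian motion.

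Let $I_j=[j-1,j]$, $g_j=1_{I_j}$, $G_j=h(g_j)$ and $V=|g_j|^2=\ln T+3/2$. For $1\le j\le N$, set
\begin{equation}\label{e:Z}
Z_j=\ln M(I_j),\qquad \tilde Z_j=\gamma G_j-\gamma^2V/2,\qquad \Delta_j=Z_j-\tilde Z_j .
\end{equation}
For a random vector $\Gamma\in\R^N$, let $Y(\Gamma)=(e^{\Gamma_j/2}\epsilon_j)_{j\le N}$, where the $\epsilon_j$ are independent standard normal variables, independent of $\Gamma$ and $h$. The increments of the MRW have the law of $\sigma Y(Z)$. The approximations of \cite[Ths.~5 and~6]{BKM} replace $Z$ by $\tilde Z$ and $Y(Z)$ by $Y(\tilde Z)$.

\begin{Nt}
We write $D$ for the Malliavin derivative with respect to $h$ alone \cite{NP}, and $\|F\|_{k,p}=\sum_{i\le k}\|D^iF\|_p$. The relation $F=O_k(r)$ means that, for each $p<\infty$, one has $\|F\|_{k,p}\le C_pr$ when $\gamma\le\gamma_0(p)$. We write $O$ for $O_0$. Only finitely many exponents $p$ are used, so that one universal $\gamma_0=2\lambda_0\le1/2$ serves throughout. Constants $c,C>0$ never depend on $N,T,\lambda$ or $\sigma$.

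The Hellinger distance is defined by $d_H^2=\int(\sqrt p-\sqrt q)^2$. It satisfies $d_H^2/2\le d_{TV}\le d_H$ and $d_H^2\le \mathrm{KL}$, where $\mathrm{KL}$ is the relative entropy. A distance between random vectors is the distance between their laws.
\end{Nt}

\subsection{Properties}

For an interval $J$, let $\HH_J$ be the closure in $\HH$ of the functions of $L^2(J)$ \emph{with zero integral}. The restriction of $h$ to $\HH_J$ describes the field on $J$ up to an additive constant. Let $\Pi_J$ be the orthogonal projection on $\HH_J$, and $\Pi_j=\Pi_{I_j}$. Let $\chi_j$ be the translate to $I_j$ of the function $6t(1-t)1_{[0,1]}(t)$, whose integral is one. Colons denote Wick products.

\begin{Pp}[The remainder]\label{p:rem}
The variable $\Delta_j$ is a function, not involving $T$, of the restriction of $h$ to $\HH_{I_j}$. It is continuously differentiable in $\gamma$, in $L^p$. With $Q_j=\int_{I_j}{:}(h(t)-G_j)^2{:}\,dt$, one has
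\begin{gather*}
e^{\Delta_j}=1+O_2(\gamma^2),\qquad e^{-\Delta_j}=O(1),\qquad \Delta_j=O_2(\gamma^2),\\
\Delta_j=\tfrac12\gamma^2Q_j+O(\gamma^3),\qquad |\E\Delta_j|\le C\gamma^4,\qquad \partial_\gamma\Delta_j=O(\gamma).
\end{gather*}
Moreover, $U_j=\int\chi_j\,dM/M(I_j)$ satisfies $U_j=1+O(\gamma)$ and $1/U_j=O(1)$.
\end{Pp}

This is proved in Appendix~\ref{a:rem}. Although $h$ has long memory, its restrictions to distant spaces $\HH_J$ are weakly dependent. The next result, proved in Appendix~\ref{a:dec}, makes this precise.

\begin{Pp}[Decorrelation]\label{p:dec}
Let $0<\ell\le T$, let $q\ge1$ be an integer, let $J$ be an interval of length at most $q\ell$, and set $J_b=J+b\ell$ for $b\in\mathbb Z$.
\begin{itemize}
\item[(i)] $\|\Pi_j\Pi_k\|+|\Pi_jg_k|\le C/(1+|j-k|)$.
\item[(ii)] For $v_b\in\HH_{J_b}$ and $v\in\HH$, one has $|\sum_b v_b|^2\le C_q\sum_b|v_b|^2$ and $\sum_b|\Pi_{J_b}v|^2\le C_q|v|^2$.
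\item[(iii)] Let $F_b$ be a function of the restriction of $h$ to $\HH_{J_b}$ and of the $\epsilon_j$ with $I_j\subset J_b$. For $p\ge2$,
\[
\Big\|\sum_b(F_b-\E F_b)\Big\|_p\le C_{p,q}\Big(\sum_b\|F_b\|_{1,p}^2\Big)^{1/2}.
\]
\item[(iv)] For $u$ in the Sobolev space $H^1(\R)$, there is $u^*\in\HH$ such that $\langle u^*,f\rangle=\int uf$ and $|u^*|\le C\|u\|_{H^1}$.
\end{itemize}
\end{Pp}

Finally, for a deterministic $z\in\R^N$, let $\Phi_y(z)$ be the density of $Y(z)$ at $y$. When no coordinate of $y$ vanishes, $\Phi_y$ and all its derivatives are bounded. For a tuple $\bj$ of at most three indices,
\[
\partial_{\bj}\Phi_y(z)=\Phi_y(z)\,P_{\bj}\big((e^{-z_j/2}y_j)_j\big).
\]
Here $P_\emptyset=1$ and $P_j(\epsilon)=(\epsilon_j^2-1)/2$. In general, $P_{\bj}(\epsilon)$ is a product over the distinct indices $j$ of $\bj$. Each factor is a centered polynomial in $\epsilon_j$ that depends only on the multiplicity of $j$.

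\begin{Pp}[Bounding the Fisher information]\label{p:score}
Let $Z^t\in\R^N$ be functionals of $h$, continuously differentiable in $t$ in $L^1$, and let $p_t(y)=\E\Phi_y(Z^t)$ be the density of $Y(Z^t)$. Suppose that
\[
\partial_tp_t(y)=\sum_{\bj}\E[c_{\bj}\,\partial_{\bj}\Phi_y(Z^t)],
\]
where the $c_{\bj}$ are square integrable functionals of $h$ that do not depend on $y$. Then, with $S=\sum_{\bj}c_{\bj}P_{\bj}(\epsilon)$,
\[
\mathcal I(t):=\int\frac{(\partial_tp_t)^2}{p_t}\le\E S^2\le C\sum_{\bj}\E c_{\bj}^2,
\qquad d_H(p_s,p_{s'})\le\frac12\int_s^{s'}\sqrt{\mathcal I(t)}\,dt .
\]
\end{Pp}

\begin{IEEEproof}
The hypothesis says that $\partial_tp_t(y)/p_t(y)=\E[S\mid Y(Z^t)=y]$, so the first bound is Jensen's inequality. Two polynomials $P_{\bj}$ are orthogonal unless their tuples have the same set of indices, and each set comes from a bounded number of tuples. Conditioning on $h$ gives the second bound. The third is Minkowski's inequality for $\int\partial_t\sqrt{p_t}\,dt$.
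\end{IEEEproof}

\section{Aggregation properties}\label{s:agg}

\subsection{Introduction}

The fluctuations of $\tilde Z$ from one interval to the next are of order $\gamma$, and $\Delta_j$ is of order $\gamma^2$. Each increment of the measure thus carries a relative error $\gamma$, which suggests the threshold $N\gamma^2\asymp1$. For the walk, $\Delta_j$ must be compared with a noise of order one, and a direct coupling gives the condition $N\gamma^4\ll1$. This is far from optimal. The leading term of $\Delta_j$ lies in the second Wiener chaos, so one can integrate by parts twice and gain a factor $\gamma$ each time.

No relation between $N$ and $T$ is assumed in this section. The results cover the low frequency, high frequency and mixed regimes.

\subsection{Approximation of the law of the measure}

\begin{Th}\label{t:mrm}
For all $0<\lambda\le\lambda_0$, $T\ge1$ and $N\ge1$,
\[
d_H^2(Z,\tilde Z)\le\mathrm{KL}(Z\,\|\,\tilde Z)\le CN\lambda^2 .
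\]
\end{Th}

\begin{IEEEproof}
Let $A$ be the Gram matrix of $\chi_1^*,\dots,\chi_N^*$. It is invertible because $\langle\chi_j^*,g_k\rangle=\delta_{jk}$. The $\chi_j$ are orthogonal in $H^1$, so Proposition~\ref{p:dec}(iv) gives $\|A\|\le C$. Set
\[
\xi=A^{-1}(h(\chi_j^*))_j,\qquad h'(f)=h(f)-\sum_j\xi_j\int\chi_jf .
\]
The process $h'$ is uncorrelated with $\xi$, hence independent of it. The density of $\xi$ is $\phi(x)\propto e^{-x^TAx/2}$.

By the definition of $M$, one has $M=e^{\gamma\sum_j\xi_j\chi_j}M'$, where $M'$ is a function of $h'$. Also $G_j=h'(g_j)+\xi_j$. Given $h'$, the variable $r_j=\Delta_j/\gamma$ is therefore a smooth function of $\xi_j$ alone, and
\[
1+\partial r_j/\partial\xi_j=U_j>0 .
\]
Thus the map $\xi\mapsto\xi+r$ is injective, with Jacobian $\prod_jU_j$. Given $h'$, the vectors $Z$ and $\tilde Z$ are the images of $\xi+r$ and $\xi$ under the same affine map. By convexity of the relative entropy,
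\[
\mathrm{KL}(Z\,\|\,\tilde Z)\le\E\ln\frac{\phi(\xi)}{\phi(\xi+r)\prod_jU_j}
=\E\Big[\xi^TAr+\frac12r^TAr-\sum_j\ln U_j\Big].
\]
Gaussian integration by parts gives $\E[\xi^TAr]=\sum_j\E[h(\chi_j^*)r_j]=\sum_j\E[U_j-1]$. We now use
\begin{equation}\label{e:log}
0\le x-1-\ln x\le(x-1)^2/x\qquad(x>0).
\end{equation}
The entropy is at most $\sum_j\E[Cr_j^2+(U_j-1)^2/U_j]$, and this is at most $CN\gamma^2$ by Proposition~\ref{p:rem}.
\end{IEEEproof}

\subsection{Approximation of the law of the walk}

\begin{Th}\label{t:mrw}
For all $0<\lambda\le\lambda_0$, $T\ge1$ and $N\ge1$,
\[
d_H^2\big(Y(Z),Y(\tilde Z)\big)\le CN\lambda^8 .
\]
\end{Th}

\begin{IEEEproof}
Let $\mathsf T_r$ be the Mehler operator, which multiplies the $n$-th chaos by $r^n$. It is a contraction on every $L^p$, also for Hilbert-valued variables. Set
\[
f_j=\E D\Delta_j\in\HH_{I_j},\qquad w_j=\int_0^1(1-r)\,\mathsf T_r(D^2\Delta_j)\,dr\in\HH_{I_j}^{\otimes2}.
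\]
Since $\int_0^1(1-r)r^{n-2}dr=1/(n(n-1))$, the chaos expansion gives $\Delta_j=\E\Delta_j+h(f_j)+(D^2)^*w_j$. Hence, whenever $\|F\|_{2,2}<\infty$,
\begin{equation}\label{e:ibp}
\E[\Delta_jF]=\E\Delta_j\,\E F+\E\langle f_j,DF\rangle+\E\langle w_j,D^2F\rangle .
\end{equation}
By Proposition~\ref{p:rem}, $w_j=O(\gamma^2)$. As $Q_j$ lies in the second chaos, $|f_j|\le\|\Delta_j-\gamma^2Q_j/2\|_2\le C\gamma^3$.

Let $Z^t=\tilde Z+t\Delta$ for $0\le t\le1$. Then $\partial_tp_t(y)=\sum_j\E[\Delta_j\partial_j\Phi_y(Z^t)]$. We apply \eqref{e:ibp} to $F=\partial_j\Phi_y(Z^t)$. By the chain rule, the hypothesis of Proposition~\ref{p:score} holds with
\[
c_j=\E\Delta_j,\qquad c_{jk}=\langle f_j,DZ_k^t\rangle+t\langle w_j,D^2\Delta_k\rangle,\qquad c_{jkl}=\langle w_j,DZ_k^t\otimes DZ_l^t\rangle .
\]
In these scalar products, $DZ_k^t=\gamma g_k+tD\Delta_k$ can be replaced by its projection on $\HH_{I_j}$. Recall that $D\Delta_k\in\HH_{I_k}$ and $D^2\Delta_k\in\HH_{I_k}^{\otimes2}$. Propositions~\ref{p:rem} and~\ref{p:dec}(i) therefore give
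\[
\Pi_jDZ_k^t=O\Big(\frac{\gamma}{1+|j-k|}\Big),\qquad \Pi_j^{\otimes2}D^2\Delta_k=O\Big(\frac{\gamma^2}{(1+|j-k|)^2}\Big).
\]
By H\"older's inequality,
\[
|c_j|\le C\gamma^4,\qquad\|c_{jk}\|_2\le\frac{C\gamma^4}{1+|j-k|},\qquad\|c_{jkl}\|_2\le\frac{C\gamma^4}{(1+|j-k|)(1+|j-l|)} .
\]
The sum of the squares is at most $CN\gamma^8$, and Proposition~\ref{p:score} concludes the proof.
\end{IEEEproof}

The bound passes to every function of the sample. For instance, the joint law of the returns at all multiples of the sampling period can be computed in the log-normal model with an error $C\sqrt N\lambda^4$ in total variation. The same holds for the law of any estimator or sequence of Value at Risk forecasts.

\subsection{No log-normal model has a larger range}

One might hope to extend these ranges by correcting the mean and covariance of $\tilde Z$. We show that this is impossible.

\begin{Th}\label{t:conv}
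There is a universal $N_0$ with the following property. Let $0<\lambda\le\lambda_0$, $T\ge1$ and $N\ge N_0$. For every Gaussian vector $\Gamma\in\R^N$, with arbitrary mean and covariance,
\begin{align*}
d_H^2(Z,\Gamma)&\ge c\min(1,N\lambda^2),& d_{TV}(Z,\Gamma)&\ge1-C(N\lambda^2)^{-1/21},\\
d_H^2(Y(Z),Y(\Gamma))&\ge c\min(1,N\lambda^8),& d_{TV}(Y(Z),Y(\Gamma))&\ge1-C(N\lambda^8)^{-1/21}.
\end{align*}
\end{Th}

The proof compares third moments by means of the following lemma.

\begin{Lm}\label{l:cw}
Let $\PP$ and $\QQ$ be laws on $\R^N$, with $\QQ$ log-concave and $\varepsilon=1-d_{TV}(\PP,\QQ)>0$. Let $f$ be a polynomial of degree at most three, with finite standard deviation $\varsigma$ under $\PP$. Then, with $\Lambda=C\varepsilon^{-7/2}\ge1$,
\[
\|f-\E_\PP f\|_{L^2(\QQ)}\le\Lambda\varsigma,\qquad|\E_\QQ f-\E_\PP f|\le\Lambda\varsigma\,d_H(\PP,\QQ).
\]
\end{Lm}

\begin{IEEEproof}
Let $g=f-\E_\PP f$. The Carbery--Wright inequality \cite[Th.~8]{CW} states that $\|g\|_{L^2(\QQ)}^{1/3}\QQ(|g|\le u)\le Cu^{1/3}$, with $C$ independent of $N$ and $\QQ$. Take $u=\varsigma\sqrt{2/\varepsilon}$. By Chebyshev's inequality $\PP(|g|\le u)\ge1-\varepsilon/2$, so $\QQ(|g|\le u)\ge\varepsilon/2$. This gives the first bound. The second follows from the Cauchy--Schwarz inequality
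\[
\Big|\int g\,d(\QQ-\PP)\Big|\le d_H(\PP,\QQ)\big(\|g\|_{L^2(\PP)}+\|g\|_{L^2(\QQ)}\big).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:conv}]
For the measure, set $\nu_j=0$ and $s=\gamma$. For the walk, set $\nu_j=\ln\epsilon_j^2$ and $s=1$. Let $\PP$ and $\QQ$ be the laws of $Z+\nu$ and $\Gamma+\nu$. It suffices to bound the distances between them, since for the walk these vectors are the logarithms of the squared observations. The density of $\ln\epsilon_j^2$ is proportional to $\exp(x/2-e^x/2)$, so $\QQ$ is log-concave in both cases.

For an integer $m$ to be fixed, consider the $n=N-2m$ linear forms
\[
R_j(y)=y_j-\tfrac12(y_{j-m}+y_{j+m}),\qquad m<j\le N-m .
\]
Let $\kappa=\E R_j(\nu)^3$ and $F=\sum_j(R_j^3-\kappa)$.

\emph{Moments under $\PP$.} By stationarity and independence, $\E_\PP R_j=0$ and $\E_\PP R_j^3-\kappa=\E R_j(Z)^3$. Write $R_j(y)=\sum_i\alpha_iy_i$, and set $\psi=\sum_i\alpha_ig_i$ and $u=\rho*\psi$. Since $\int\psi=0$, the upper bound in \eqref{e:spec} below gives $|\psi|\le C_m$. We have $R_j(Z)=\gamma h(\psi)+R_j(\Delta)$, so Proposition~\ref{p:rem} and Wick's formula yield
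\[
\E R_j(Z)^3=\frac32\gamma^4\sum_i\alpha_i\E[h(\psi)^2Q_i]+O(\gamma^5)
=3\gamma^4\sum_i\alpha_i\int_{I_i}\Big(u-\int_{I_i}u\Big)^2+O(\gamma^5),
\]
where the constant in the error term depends on $m$.

On $I_i$, the function $\rho*g_i-V$ is a translate of the nonzero function $a$ of \eqref{e:a} below. If $|i-k|\ge m$, the oscillation of $\rho*g_k$ on $I_i$ is at most $C/m$ by \eqref{e:der}. The last sum therefore differs by at most $C/m$ from
\[
\sum_i\alpha_i^3\int_0^1a^2=\frac34\int_0^1a^2>0,
\]
uniformly in $T$. We fix $m$ large, then $\gamma_0$ small, and we take $N_0=4m$. We obtain
\begin{equation}\label{e:skew}
\E_\PP F\ge cn\gamma^4 .
\end{equation}
Moreover $R_j(Z+\nu)=O_1(s)$. Proposition~\ref{p:dec}(iii), with $\ell=1$ and $q=2m+1$, gives for all real numbers $x_j$
\[
\Var_\PP\Big(\sum_jx_jR_j\Big)\le Cs^2\sum_jx_j^2,\qquad\Var_\PP F\le Cns^6 .
\]

\emph{Moments under $\QQ$.} We may assume $\varepsilon=1-d_{TV}(\PP,\QQ)>0$. Write $d=d_H(\PP,\QQ)$. Let $\mu_j$ and $v_j$ be the mean and variance of $R_j$ under $\QQ$. Its third cumulant is $\kappa$, because $\Gamma$ is Gaussian. Hence
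\[
\E_\QQ F=\sum_j\mu_j(\mu_j^2+3v_j).
\]
Lemma~\ref{l:cw}, applied to $R_j$ and to $\sum_j\mu_jR_j$, gives
\[
\mu_j^2+v_j\le C\Lambda^2s^2,\qquad\Big(\sum_j\mu_j^2\Big)^{1/2}\le C\Lambda sd .
\]
Thus $|\E_\QQ F|\le C\Lambda^3s^3d\sqrt n$. Applied to $F$, the lemma gives $|\E_\PP F-\E_\QQ F|\le C\Lambda s^3d\sqrt n$. Comparing with \eqref{e:skew}, we get
\[
N\gamma^8s^{-6}\le Cd^2\varepsilon^{-21}.
\]
The left side is $N\gamma^2$ for the measure and $N\gamma^8$ for the walk. If $d\le1/2$ then $\varepsilon\ge1/2$, which gives the Hellinger bounds. The inequality $d^2\le2$ gives the total variation bounds.
\end{IEEEproof}

Theorems~\ref{t:mrm}--\ref{t:conv} together identify both thresholds.

\begin{Cr}
Let $N\ge N_0$, $T\ge1$ and $0<\lambda\le\lambda_0$ vary arbitrarily. The total variation distance between the MRM sample and its log-normal approximation tends to $0$ if and only if $N\lambda^2\to0$. It tends to $1$ if and only if $N\lambda^2\to\infty$. The same holds for the MRW with $N\lambda^8$ in place of $N\lambda^2$. These statements remain true for the infimum of the distances over all Gaussian log-variances.
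\end{Cr}

\section{Parameter estimation}\label{s:est}

We now observe the increments $\sigma Y(Z)$ of the MRW in the high frequency regime $N\le T$. The log-normal model is wrong when $N\lambda^8$ is large, so we work with the exact decomposition \eqref{e:Z}.

Our statistics are unchanged when the sample is multiplied by a constant. They are thus functions of $\epsilon$ and of the restriction of $h$ to $\HH_{[0,N]}$, and their laws depend neither on $\sigma$ nor on $T\ge N$. In particular, their expectations are known functions of $\gamma$, although not in closed form.

\subsection{A preliminary estimator}

The signal emerges from the noise on blocks of about $\gamma^{-2}$ increments. The first step finds this scale from the data.

\begin{Pp}\label{p:pilot}
There is an estimator $\bar\gamma$ such that $\E(\bar\gamma-\gamma)^4\le C/N^2$ for all $0\le\gamma\le\gamma_0$ and $2\le N\le T$.
\end{Pp}

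\begin{IEEEproof}
Let $K\le N/2$ be a power of two. Cut the sample into $\lfloor N/(2K)\rfloor$ blocks of $2K$ increments. For $y\in\R^N$, let $R_b(y)$ be the difference between the means of $y$ over the two halves of block $b$. With $\nu_j=\ln\epsilon_j^2$, let $F_K$ be the average over $b$ of the observable quantities $R_b(Z+\nu)^2$, and let $m_K(\gamma)=\E F_K$.

Direct integration gives $\Var R_b(G)=4\ln2$. By Proposition~\ref{p:rem}, uniformly in $K$,
\[
m_K'(\gamma)=2\E\big[R_b(\gamma G+\Delta)\,R_b(G+\partial_\gamma\Delta)\big]=8\gamma\ln2+O(\gamma^2)\ge2\gamma .
\]
Let $\gamma_K$ minimize $|F_K-m_K(\cdot)|$ over $[0,\gamma_0]$. Then $e_K:=|\gamma_K^2-\gamma^2|\le|F_K-\E F_K|$. Since $R_b(Z+\nu)=O_1(\gamma+K^{-1/2})$, Proposition~\ref{p:dec}(iii) with $\ell=2K$ gives
\begin{equation}\label{e:eK}
\|e_K\|_6\le C(\gamma^2+1/K)\sqrt{K/N}.
\end{equation}
Let $K(g)$ be the largest power of two not exceeding $\min(g^{-2},N/2)$. If $g\ge N^{-1/2}$, then $1/4\le g^2K(g)\le1$. Define
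\[
\bar\gamma=\sup\{g\in[0,\gamma_0]:\ \gamma_{K(g)}\ge g\}.
\]

Let $x\ge2N^{-1/2}$. Suppose first that $\bar\gamma<\gamma-x$, which forces $x\le\gamma$. Then $g=\gamma-x/2$ satisfies $\gamma_{K(g)}<g$, so $e_{K(g)}\ge\gamma x/2$. By \eqref{e:eK}, $\|e_{K(g)}\|_6\le C\gamma/\sqrt N$. This event thus has probability at most $C(Nx^2)^{-3}$.

Suppose next that $\bar\gamma>\gamma+x$. Then $\gamma_K\ge g$ for some $g>\gamma+x$, with $K=K(g)\le(\gamma+x)^{-2}$. It follows that
\[
e_K\ge g^2-\gamma^2\ge\frac{x}{4K(\gamma+x)} .
\]
For each such $K$, \eqref{e:eK} gives $\|e_K\|_6\le C(KN)^{-1/2}$. Summing over the powers of two, this event has probability at most
\[
C\sum_{K\le(\gamma+x)^{-2}}\Big(\frac{K(\gamma+x)^2}{Nx^2}\Big)^3\le C(Nx^2)^{-3}.
\]
Integrating these tail bounds proves the claim.
\end{IEEEproof}

\subsection{An estimator with asymptotic risk $\lambda^2/N$}

Taking the logarithm of each increment loses a constant factor. We recover it by summing the squared increments over blocks first, and by weighting the lags optimally.

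\begin{Th}\label{t:up}
For every $\eta>0$ there is an estimator $\widehat{\lambda^2}$, which requires no knowledge of $\lambda$, $T$ or $\sigma$, such that for $0\le\lambda\le\lambda_0$ and $2\le N\le T$,
\[
\E\big(\widehat{\lambda^2}-\lambda^2\big)^2\le C_\eta\Big(\frac{\lambda^2}N+\frac1{N^2}\Big).
\]
Moreover, when $\lambda\to0$ and $N\lambda^2\to\infty$,
\[
\limsup\frac N{\lambda^2}\,\E\big(\widehat{\lambda^2}-\lambda^2\big)^2\le1+\eta .
\]
\end{Th}

\begin{IEEEproof}
Cut the sample into $n=\lfloor N/K\rfloor$ blocks of $K$ increments. Let $x_b$ be the logarithm of the sum of the squared increments in block $b$. For fixed real numbers $\alpha_1,\dots,\alpha_m$, set
\[
F=\frac1{n-m}\sum_{b=1}^{n-m}\sum_{k=1}^m\alpha_k(x_{b+k}-x_b)^2,\qquad\mu(\gamma)=\E F .
\]
In Steps 1 and 2 we follow any sequence along which $\gamma\to0$, $N\gamma^2\to\infty$ and $K\gamma^2\to\delta\in(0,\infty)$.

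\emph{Step 1: linearization.} Here sums over $j$ run over block $b$. Set
\[
\bar G_b=\frac1K\sum_jG_j,\qquad G_j^\circ=G_j-\bar G_b,\qquad\zeta_b=\frac1K\sum_j(\epsilon_j^2-1).
\]
Then
\[
x_b=\ln(K\sigma^2)-\gamma^2V/2+\gamma\bar G_b+\ln\Theta_b,\qquad
\Theta_b=\frac1K\sum_j\theta_j\epsilon_j^2,\qquad\theta_j=e^{\gamma G_j^\circ+\Delta_j}.
\]
The variance of $G_j^\circ$ does not depend on $T\ge K$, and taking $T=K$ shows that it is at most $C\ln K$. By Proposition~\ref{p:rem},
\[
\theta_j=1+\gamma G_j^\circ+O_1(\gamma^2\ln K),\qquad\partial_\gamma\theta_j=G_j^\circ+O(\gamma\ln K).
\]
Since $\sum_jG_j^\circ=0$, the Marcinkiewicz--Zygmund inequality, applied given $h$, yields
\[
\frac1K\sum_jG_j^\circ\epsilon_j^2=\frac1K\sum_jG_j^\circ(\epsilon_j^2-1)=O_1\big(\sqrt{\ln K/K}\big),\qquad\zeta_b=O(K^{-1/2}).
\]
Hence $\Theta_b=1+\zeta_b+O_1(\gamma^2\ln K)$ and $\partial_\gamma\Theta_b=O(\gamma\ln K)$.

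The inequality of arithmetic and geometric means gives $\Theta_b\ge\prod_j(e^{\Delta_j}\epsilon_j^2)^{1/K}$. For large $K$, H\"older's inequality then yields $\E\Theta_b^{-p}\le\E[e^{-p\Delta_1}]\,(\E|\epsilon_1|^{-2p/K})^K\le C_p$. Set $z_b=\bar G_b+\zeta_b/\gamma$. Using \eqref{e:log}, we obtain
\begin{equation}\label{e:lin}
\begin{split}
x_{b+k}-x_b&=\gamma(z_{b+k}-z_b)+O_1(\gamma^2\ln K),\\
\partial_\gamma(x_{b+k}-x_b)&=\bar G_{b+k}-\bar G_b+O(\gamma\ln K).
\end{split}
\end{equation}

\emph{Step 2: mean and variance.} On $\HH_{[0,N]}$ the covariance kernel is $-\ln|s-t|$, which has spectral density $\pi/|\omega|$. The differences of the $\bar G_b$ therefore have the covariances given by the spectral density
\[
f(\omega)=4\pi\sin^2(\omega/2)\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-3},\qquad f(\omega)\sim\frac{\pi}{|\omega|}\quad(\omega\to0).
\]
Write $[u]=\frac1{2\pi}\int_{-\pi}^\pi u$, $A(\omega)=\sum_k\alpha_k|e^{ik\omega}-1|^2$ and $f_\delta=f+2/\delta$. By \eqref{e:lin},
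\begin{equation}\label{e:mu}
\mu'(\gamma)=2\gamma\big([Af]+o(1)\big).
\end{equation}
Let $F^z$ be defined as $F$, with $z$ in place of $x$. By \eqref{e:lin} and Proposition~\ref{p:dec}(iii), with $\ell=K$ and $q=m+1$, we have $\Var(F-\gamma^2F^z)=o(\gamma^4/n)$.

The variables $\zeta_b/\gamma$ are independent, and independent of $h$. Their variance tends to $2/\delta$ and their fourth cumulant tends to $0$. The differences of $z$ have bounded spectral densities. The Wick and Parseval formulae thus give $n\Var F^z\to2[A^2f_\delta^2]$. If $[Af]>0$, we conclude that
\begin{equation}\label{e:v}
\frac{N\Var F}{\mu'(\gamma)^2}\longrightarrow v(\delta,A):=\frac{\delta\,[A^2f_\delta^2]}{2[Af]^2}.
\end{equation}

\emph{Step 3: choice of the weights.} The functions $A$ are the products of $1-\cos\omega$ with even trigonometric polynomials. They are dense among the even functions of $L^2(f_\delta^2d\omega)$, because $(1-\cos\omega)^2f_\delta^2d\omega$ is a finite measure. Letting $A$ approach $f/f_\delta^2$ in this space brings $v(\delta,A)$ arbitrarily close to $\delta/(2[f^2/f_\delta^2])$. The substitution $\omega=\delta x$ and Fatou's lemma give
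\[
\liminf_{\delta\to0}\frac{[f^2/f_\delta^2]}\delta\ge\frac1{2\pi}\int_\R\frac{dx}{(1+2|x|/\pi)^2}=\frac12 .
\]
We can thus fix $\delta$ and $A$ with $[Af]>0$ and $v(\delta,A)<1+\eta/2$. We then fix $r>0$ so small that $e^{8r}v(\delta',A)\le1+\eta/2$ whenever $|\ln(\delta'/\delta)|\le4r$.

For $g>0$, take $K=\lceil\delta/g^2\rceil$ and let $\hat\gamma_g$ be the smallest minimizer of $|F-\mu(\cdot)|$ over $\mathcal U_g=[ge^{-2r},ge^{2r}]$. If $n\le m$ or $ge^{2r}>\gamma_0$, set $\hat\gamma_g=g$ instead. Suppose that $\gamma\to0$, $N\gamma^2\to\infty$ and $\gamma\in\mathcal U_g$. By a subsequence argument, \eqref{e:mu} holds uniformly on $\mathcal U_g$. Therefore
\[
|\hat\gamma_g-\gamma|\le(e^{4r}+o(1))\,|F-\E F|/\mu'(\gamma),
\]
and \eqref{e:v} gives
\begin{equation}\label{e:loc}
\limsup N\,\E(\hat\gamma_g-\gamma)^2\le1+\eta/2 .
\end{equation}

\emph{Step 4: adaptation.} For $k\in\mathbb Z$, let $\varphi_k(x)=(1-|k-r^{-1}\ln x|)_+$, with $\varphi_k(0)=0$. These functions sum to one on $(0,\infty)$. For a constant $C_1$, let $\hat\gamma$ be the point of $[\bar\gamma-C_1/\sqrt N,\bar\gamma+C_1/\sqrt N]$ closest to
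\[
\sum_k\varphi_k(\bar\gamma)\,\hat\gamma_{e^{kr}} .
\]
Proposition~\ref{p:pilot} gives $\|\hat\gamma-\gamma\|_4\le(C+C_1)/\sqrt N$ for all $\gamma\le\gamma_0$.

Now let $\gamma\to0$ with $N\gamma^2\to\infty$, and let $\mathcal E=\{|\bar\gamma-\gamma|\le C_1/\sqrt N\}$. On $\mathcal E$, the projection on the interval does not increase the error, and $|\ln(\bar\gamma/\gamma)|$ is bounded by a deterministic $o(1)$. Only the indices $k$ with $\gamma\in\mathcal U_{e^{kr}}$ then contribute, and there are at most five of them. Summing over these,
\[
\|(\hat\gamma-\gamma)1_{\mathcal E}\|_2\le\sum_k(\varphi_k(\gamma)+o(1))\,\|\hat\gamma_{e^{kr}}-\gamma\|_2 .
\]
By \eqref{e:loc}, the contribution of $\mathcal E$ to $N\E(\hat\gamma-\gamma)^2$ is at most $1+\eta/2+o(1)$.

Outside $\mathcal E$ we have $|\hat\gamma-\gamma|\le2|\bar\gamma-\gamma|$. The contribution of the complement is thus at most $4N^2C_1^{-2}\E(\bar\gamma-\gamma)^4$, which is less than $\eta/2$ for $C_1$ large. Finally set $\widehat{\lambda^2}=\hat\gamma^2/4$. Both claims follow from the identity
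\[
\widehat{\lambda^2}-\lambda^2=\lambda(\hat\gamma-\gamma)+(\hat\gamma-\gamma)^2/4 .
\]
\end{IEEEproof}

\subsection{Optimality of the rate and of the constant}

Neither bound of Theorem~\ref{t:up} can be improved, even if one knows that $T=N$ and $\sigma=1$. This follows from the next estimate, proved in Appendix~\ref{a:fish}.

\begin{Pp}\label{p:fish}
Let $T=N$, and let $\mathcal I(\gamma)$ be the Fisher information of $Y(Z)$ for the parameter $\gamma$. Then $\mathcal I(\gamma)\le CN$ for $0<\gamma\le\gamma_0$. Moreover, $\mathcal I(\gamma)\le(1+o(1))N$ when $\gamma\to0$ and $N\gamma^2\to\infty$.
\end{Pp}

\begin{Th}\label{t:low}
Let $T=N$ and $\sigma=1$, and let $\hat\theta_N$ be any estimator. For every $\lambda_1\in[0,\lambda_0/2]$,
\[
\max_{\lambda\in\{\lambda_1,\,\lambda_1+c/\sqrt N\}}\E(\hat\theta_N-\lambda^2)^2\ge\frac1C\Big(\frac{\lambda_1^2}N+\frac1{N^2}\Big).
\]
If $\lambda_N\to0$ and $N\lambda_N^2\to\infty$, then
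\[
\liminf_{N\to\infty}\ \sup_{\lambda_N/2\le\lambda\le2\lambda_N}\frac N{\lambda^2}\,\E(\hat\theta_N-\lambda^2)^2\ge1 .
\]
\end{Th}

\begin{IEEEproof}
By Propositions~\ref{p:score} and~\ref{p:fish}, the laws at $\lambda_1$ and $\lambda_1+c/\sqrt N$ are within Hellinger distance $1/2$ if $c$ is small. The first claim is then Le Cam's two-point bound.

The Fisher information for $\theta=\lambda^2$ is $\mathcal I(\gamma)/\theta$. Choose $\varepsilon_N\to0$ with $\varepsilon_N^2N\lambda_N^2\to\infty$, and put the squared cosine prior on the interval $|\theta-\lambda_N^2|\le\varepsilon_N\lambda_N^2$. By the van Trees inequality \cite{GL}, the Bayes risk is at least the inverse of the sum of the mean Fisher information and the information of the prior. It is therefore at least
\[
\Big((1+o(1))\frac N{\lambda_N^2}+\frac{\pi^2}{\varepsilon_N^2\lambda_N^4}\Big)^{-1}=(1-o(1))\frac{\lambda_N^2}N .
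\]
\end{IEEEproof}

\section{Conclusions and prospects}\label{s:con}

A high frequency sample of a weakly intermittent MRW goes through three regimes as it grows. For $N\ll\lambda^{-2}$, the intermittency coefficient cannot be estimated with a small relative error. For $\lambda^{-2}\ll N\ll\lambda^{-8}$, it can be estimated with relative error $(N\lambda^2)^{-1/2}$, and the log-normal approximation describes the law of the entire sample. For $N\gg\lambda^{-8}$, the same precision is attainable, but the sample can be told apart from any given log-normal model. For the MRM, the approximation already fails at $N\asymp\lambda^{-2}$.

For the value $\lambda^2\simeq0.02$ reported in \cite{BKM}, $\lambda^{-2}$ is $50$ and $\lambda^{-8}$ is several millions. These figures are only indicative, since our constants are not explicit. It would be useful to compute them, to find the limiting distance when $N\lambda^8$ converges, and to determine the corresponding thresholds for log-infinitely divisible cascades.

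\appendices

\section{Chaos expansion of the remainder}\label{a:rem}

\begin{IEEEproof}[Proof of Proposition~\ref{p:rem}]
Take $j=1$. On $[0,1]$ one has $\rho*g_1=V+a$, where
\begin{equation}\label{e:a}
a(t)=-t\ln t-(1-t)\ln(1-t)-\tfrac12,\qquad\int_0^1a=0 .
\end{equation}
The field $h^\circ=h-G_1$ on $[0,1]$ depends only on the restriction of $h$ to $\HH_{I_1}$. Its covariance is
\[
k(s,t)=-\ln|s-t|-\tfrac32-a(s)-a(t),
\]
which does not involve $T$. For bounded $f$ on $[0,1]$, set
\[
H_n(f)=\int_0^1f(t)\,{:}h^\circ(t)^n{:}\,dt,\qquad W(f)=e^{-\tilde Z_1}\int_0^1f\,dM .
\]
Jointly Gaussian centered variables satisfy ${:}e^{\xi}{:}\,{:}e^{\xi'}{:}=e^{\E\xi\xi'}{:}e^{\xi+\xi'}{:}$, and $e^{-\tilde Z_1}=e^{\gamma^2V}{:}e^{-\gamma G_1}{:}$. We apply this to the regularized field and pass to the limit, which gives
\begin{equation}\label{e:chaos}
W(f)=\sum_{n\ge0}\frac{\gamma^n}{n!}H_n\big(fe^{-\gamma^2a}\big).
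\end{equation}
As $k$ has a logarithmic singularity,
\[
\|H_n(f)\|_2^2\le n!\,\|f\|_\infty^2\iint|k|^n\le C^n(n!)^2\|f\|_\infty^2 .
\]
By hypercontractivity, $\|H_n(f)\|_{2,p}\le C_p^n\,n!\,\|f\|_\infty$. For $\gamma\le\gamma_0(p)$, the series \eqref{e:chaos} and its derivative in $\gamma$ thus converge geometrically in $\|\cdot\|_{2,p}$.

Let $W=W(1)=e^{\Delta_1}$. Since $\int a=0$ and $H_1(1)=0$, we get
\[
\E W=1+O(\gamma^4),\quad W=1+\tfrac12\gamma^2Q_1+O_2(\gamma^3),\quad\partial_\gamma W=O(\gamma),\quad W(\chi_1)=1+O(\gamma).
\]
To bound negative moments we may take $T=1$. At $\gamma=1/2$, the mass $M[1/3,2/3]$ has all negative moments \cite{RV}. By Kahane's convexity inequality \cite{Kah85}, these moments are bounded uniformly for $\gamma\le1/2$. Since $\chi_1\ge1$ on $[1/3,2/3]$, the Cauchy--Schwarz inequality gives $1/W=O(1)$ and $1/W(\chi_1)=O(1)$.

By \eqref{e:log}, $\Delta_1=W-1+O(\gamma^4)$. The remaining claims follow from H\"older's inequality and the formulae
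\[
D\Delta_1=\frac{DW}W,\quad D^2\Delta_1=\frac{D^2W}W-\frac{DW\otimes DW}{W^2},\quad\partial_\gamma\Delta_1=\frac{\partial_\gamma W}W,\quad U_1=\frac{W(\chi_1)}W .
\]
\end{IEEEproof}

\section{Decorrelation of the field modulo constants}\label{a:dec}

\begin{IEEEproof}[Proof of Proposition~\ref{p:dec}]
The Fourier transform of $\rho$ is $\hat\rho(\omega)=2\omega^{-1}\int_0^{T\omega}x^{-1}\sin x\,dx$. For $T\ge1$, it satisfies
\begin{equation}\label{e:spec}
\frac c{1+|\omega|}\le\hat\rho(\omega)\le\frac C{|\omega|}.
\end{equation}
By Plancherel's formula, $|\int uf|\le C\|u\|_{H^1}|f|$. This proves (iv).

For (i) and (ii), we rescale time so that $\ell=1$. This preserves $T\ge1$. Let $\psi\in L^2(J)$ have zero integral, and let $\Psi$ be its primitive supported in $J$. Then $|\hat\Psi|^2\le q\|\Psi\|_{L^2}^2$, so the frequencies $|\omega|\le1/q$ carry at most a fraction $1/\pi$ of $\int|\hat\Psi|^2$. By \eqref{e:spec},
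\begin{equation}\label{e:prim}
|\psi|^2=\frac1{2\pi}\int\omega^2\hat\rho\,|\hat\Psi|^2\ge c_q\|\Psi\|_{L^2}^2 .
\end{equation}
Let $\psi_0$ and $\psi_r$ be two such functions, on $J_0$ and $J_r$, with $|r|\ge2q$. Away from the origin, $\rho''$ is the measure $t^{-2}1_{\{|t|<T\}}dt+T^{-1}(\delta_T+\delta_{-T})$. Two integrations by parts and \eqref{e:prim} give
\[
|\langle\psi_0,\psi_r\rangle|\le\|\Psi_0\|_{L^2}\|\Psi_r\|_{L^2}\,\rho''([r-q,r+q])\le\beta_r|\psi_0||\psi_r|,
\]
where $\beta_r=C_q(r^{-2}+T^{-1}1_{\{||r|-T|\le q\}})$. Set $\beta_r=1$ for $|r|<2q$. Then
\[
\|\Pi_{J_b}\Pi_{J_{b'}}\|\le\beta_{b-b'},\qquad\beta_r\le\frac{C_q}{1+|r|},\qquad\sum_r\beta_r\le C_q .
\]
This gives the first bound in (i). Schur's test gives the first bound in (ii), and the second is its dual.

Next, $(\rho*g_k)'(s)=\rho(s-k+1)-\rho(s-k)$ is at most $\big|\ln|s-k+1|-\ln|s-k|\big|$ in absolute value. Therefore
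\begin{equation}\label{e:der}
\|(\rho*g_k)'\|_{L^2(I_j)}\le C/(1+|j-k|).
\end{equation}
Since $\langle\psi,g_k\rangle=-\int\Psi\,(\rho*g_k)'$, the bound on $|\Pi_jg_k|$ follows from \eqref{e:prim}.

For (iii), let $F=\sum_bF_b$ and note that $DF_b\in\HH_{J_b}$. We apply the $L^p$ Gaussian Poincar\'e inequality \cite{Pis} given $\epsilon$, then (ii), then Minkowski's inequality in $L^{p/2}$:
\[
\|F-\E[F|\epsilon]\|_p\le C_p\|DF\|_p\le C_{p,q}\Big(\sum_b\|DF_b\|_p^2\Big)^{1/2}.
\]
The variables $\E[F_b|\epsilon]$ are independent within each residue class of $b$ modulo $q+1$. The Marcinkiewicz--Zygmund inequality thus bounds $\|\E[F|\epsilon]-\E F\|_p$ by $C_{p,q}(\sum_b\|F_b\|_p^2)^{1/2}$.
\end{IEEEproof}

\section{The Fisher information at small intermittency}\label{a:fish}

\begin{IEEEproof}[Proof of Proposition~\ref{p:fish}]
We write $\Phi$ for $\Phi_y$, evaluated at $Z$. By \eqref{e:Z},
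\begin{equation}\label{e:dg}
\partial_\gamma\E\Phi=\sum_j\E\big[(G_j-\gamma V+\partial_\gamma\Delta_j)\,\partial_j\Phi\big].
\end{equation}
We rewrite this expression in the form that makes the bound of Proposition~\ref{p:score} sharp.

\emph{The constant term.} We apply Proposition~\ref{p:dec}(iv) after rescaling time by $T=N$. This gives $u^*\in\HH$ with $|u^*|\le C$ and $\langle u^*,f\rangle=\int f$ for $f\in L^2[0,N]$. It is orthogonal to each $\HH_{I_j}$, so $\langle u^*,DZ_j\rangle=\gamma$. Hence
\[
\gamma V\sum_j\E\partial_j\Phi=V\,\E[h(u^*)\Phi].
\]

\emph{The Gaussian term.} Let $s_1\ge\dots\ge s_N>0$ be the eigenvalues of the covariance matrix $\Sigma$ of $G$, with orthonormal eigenvectors $e_n$. The elements $\psi_n=s_n^{-1/2}\sum_je_{nj}g_j$ are orthonormal in $\HH$. Set $\xi_n=h(\psi_n)$ and $\nabla_n=\sum_je_{nj}\partial_j$. Then
\[
\sum_j\E[G_j\partial_j\Phi]=\sum_nt_n,\qquad t_n=\sqrt{s_n}\,\E[\xi_n\nabla_n\Phi].
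\]
We have $\langle\psi_n,DZ_k\rangle=\gamma\sqrt{s_n}e_{nk}+\langle\psi_n,D\Delta_k\rangle$. Integration by parts in $\xi_n$ gives two further expressions:
\begin{align}
t_n&=\gamma^{-1}\E[(\xi_n^2-1)\Phi]-\gamma^{-1}\sum_k\E[\xi_n\langle\psi_n,D\Delta_k\rangle\partial_k\Phi],\label{e:t1}\\
t_n&=\gamma s_n\E[\nabla_n^2\Phi]+\sqrt{s_n}\sum_k\E[\langle\psi_n,D\Delta_k\rangle\partial_k\nabla_n\Phi].\label{e:t2}
\end{align}
Let $x_n=\gamma^2s_n/2$, $a_n=x_n/(1+x_n)$ and $b_n=1-a_n$. We average \eqref{e:t1}, the definition of $t_n$ and \eqref{e:t2} with the respective weights $a_n^2$, $2a_nb_n$ and $b_n^2$. Proposition~\ref{p:score} then applies to \eqref{e:dg} with $S=S_0+S_1$, where
\[
S_0=\frac1\gamma\sum_na_n^2(\xi_n^2-1)+2\sum_{n,j}a_nb_n\sqrt{s_n}\,\xi_ne_{nj}P_j+\sum_{j,k}B_{jk}P_{jk},\qquad B=\gamma\sum_nb_n^2s_ne_ne_n^T,
\]
and, with $\Xi=\sum_na_n^2\xi_n\psi_n$,
\[
S_1=-Vh(u^*)+\sum_k\Big(\partial_\gamma\Delta_k-\frac1\gamma\langle\Xi,D\Delta_k\rangle\Big)P_k
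+\sum_{j,k}\Big(\sum_nb_n^2\sqrt{s_n}\,e_{nj}\langle\psi_n,D\Delta_k\rangle\Big)P_{jk}.
\]

\emph{Bound on $S_1$.} The vector $\Pi_k\Xi$ is Gaussian, so its $L^4$ and $L^2$ norms are comparable. By Propositions~\ref{p:rem} and~\ref{p:dec}(ii),
\[
\sum_k\E\langle\Xi,D\Delta_k\rangle^2\le C\gamma^4\sum_k\E|\Pi_k\Xi|^2\le C\gamma^4\,\E|\Xi|^2\le C\gamma^4N .
\]
For fixed $k$, the squares of the coefficients of $P_{jk}$ sum over $j$ to $\sum_nb_n^4s_n\langle\psi_n,D\Delta_k\rangle^2\le2\gamma^{-2}|D\Delta_k|^2$. Altogether, $\E S_1^2\le C(V^2+N\gamma^2)$.

\emph{Bound on $S_0$.} Its three sums are orthogonal, and $\E P_j^2=1/2$. Treating the diagonal terms $P_{jj}$ separately, and using $a_n^2+b_n^2x_n=a_n$, we find
\[
\E S_0^2\le\frac2{\gamma^2}\sum_n\big(a_n^4+2a_n^2b_n^2x_n+b_n^4x_n^2\big)+C\sum_jB_{jj}^2=\frac2{\gamma^2}\sum_na_n^2+C\sum_jB_{jj}^2 .
\]
Since $b_n^2\le b_n$,
\[
0\le\frac{B_{jj}}\gamma\le\big(\Sigma(1+\gamma^2\Sigma/2)^{-1}\big)_{jj}=\min_{w\in\R^N}\Big\{\Big|g_j-\sum_kw_kg_k\Big|^2+\frac2{\gamma^2}\sum_kw_k^2\Big\}.
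\]
Let $K=\lceil\gamma^{-2}\rceil$. If $K\le N$, take $w_k=1/K$ on $K$ consecutive indices containing $j$, and $w_k=0$ elsewhere. If $K>N$, take $w=0$. In both cases the minimum is at most $C\ln K$. We have proved that
\begin{equation}\label{e:I}
\sqrt{\mathcal I(\gamma)}\le\Big(\frac2{\gamma^2}\sum_na_n^2\Big)^{1/2}+C\sqrt N\,\gamma\ln\frac1\gamma+C\ln(2N).
\end{equation}

\emph{The eigenvalues.} Let $\kappa_n$ be the eigenvalues of the kernel $-\ln|s-t|$ on $L^2[0,1]$, in decreasing order. The min-max principle and scaling give $s_n\le N\kappa_n$.

Let $\ell>1$. On $[-1,1]$, the function $-\ln|t|$ differs by a smooth function from
\[
-\ln|2\sin(\pi t/\ell)|=\sum_{k\ge1}k^{-1}\cos(2\pi kt/\ell).
\]
On $L^2[0,\ell]$ this kernel has the double eigenvalues $\ell/(2k)$, so its $n$-th eigenvalue is at most $\ell/n$. The same bound holds after restriction to $[0,1]$. A smooth kernel has singular values $O(n^{-2})$. By Weyl's inequality, $\kappa_{n+n'-1}\le\ell/n+C_\ell/n'^2$. Taking $n'=\lceil n^{2/3}\rceil$, and then letting $\ell\downarrow1$, shows that $\limsup n\kappa_n\le1$.

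Suppose now that $\kappa_n\le\ell/n$ for all $n>n_1$. Then
\[
\frac2{\gamma^2}\sum_na_n^2\le\frac{2n_1}{\gamma^2}+\frac2{\gamma^2}\int_0^\infty\Big(1+\frac{2x}{\ell N\gamma^2}\Big)^{-2}dx=\frac{2n_1}{\gamma^2}+\ell N .
\]
We may take $n_1=0$ with a universal $\ell$, and \eqref{e:I} gives the first claim. We may also take $\ell$ arbitrarily close to $1$ with $n_1=n_1(\ell)$, and \eqref{e:I} gives the second.
\end{IEEEproof}

\end{document}
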